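# THE TYPICAL ORDER OF THE DUALITY GAP IN DISCRETIZED REGULAR ISOPERIMETRIC CONTINUOUS-TIME PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Isoperimetric continuous-time problems obey a global multiplier rule without convexity, but their discretizations on $N$ nodes have a duality gap. We determine its order for $C^3$ problems with bounded phase sets and a regular positive multiplier, meaning nondegenerate pointwise maxima, finitely many transversal switches and a rank condition. The jumps at the switches define a number $\mu\in[1,\infty]$. If $\mu$ is finite, then outside a set of discount rates and right-hand sides that depends on $N$ and has arbitrarily small measure, the gap has exact order $N^{-2\mu/(\mu+1)}$. Every rational exponent in $[1,2)$ occurs. In the same sense, the discrete solutions converge with exact order $N^{-\mu/(\mu+1)}$ when $\mu>1$. For finite phase sets of bounded cardinality, the smallest branch-and-bound proof of optimality has size $\exp(\Theta(N^{1/(\mu+1)}))$.

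**Keywords:** Continuous-time programming, isoperimetric problems, duality gap, branch and bound, Diophantine approximation.

**MSC:** 90C26, 90C46, 49M25, 11J83.

## 1. INTRODUCTION

We study the problem

$$
\begin{aligned}
&\text{maximize}\quad \int_0^1 e^{-\gamma t}f(t,x(t))\,dt\\
&\text{subject to}\quad \int_0^1 e^{-\gamma t}h(t,x(t))\,dt\ge\beta,\\
&\qquad x(t)\in U(t)\ \text{ a.e. in }[0,1],\qquad x(\cdot)\in L_\infty([0,1],\mathbb R^n).
\end{aligned}\tag{P}
$$

Here $h$ takes values in $\mathbb R^m$, $\gamma$ is a discount rate, and $U(t)$ is given by finitely many phase constraints $g_k(t,x)\ge0$ or $g_k(t,x)=0$.

Vicanović [1] derived optimality conditions for such problems with convex data from the theorem of the alternative in [2], and asked whether convexity can be dropped. For the integral constraints there is a classical answer. By Lyapunov's theorem the attainable integrals form a convex set, whatever the sets $U(t)$ are. Under strict feasibility, optimality is therefore equivalent to complementary slackness together with pointwise maximization of $f+\langle u,h\rangle$ over $U(t)$, for some $u\ge0$; see [3, 4].

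This argument needs a continuum of times. In a computation one takes nodes $t_j=(j-\frac12)/N$ and solves

$$
\begin{aligned}
&\text{maximize}\quad F_N(x)=\frac1N\sum_{j=1}^N e^{-\gamma t_j}f(t_j,x_j)\\
&\text{subject to}\quad H_N(x)=\frac1N\sum_{j=1}^N e^{-\gamma t_j}h(t_j,x_j)\ge\beta,\qquad x_j\in U(t_j).
\end{aligned}\tag{$P_N$}
$$

For $(P_N)$ the global multiplier rule fails in general. Our aim is to find out by how much.

Since the work of Aubin and Ekeland [5], the standard estimate of the duality gap has been $O(1/N)$. Later refinements of the Shapley–Folkman lemma, such as [6], keep this order in general, and so does sum-up rounding in mixed-integer control [7]. Dey and Xu [8] obtain smaller gaps from smoothness in the decision variables, a mechanism that is absent when the solution runs through vertices or isolated points. For 0–1 programs with independent random coefficients and fixed $m$, the gap is $O(N^{-2}\ln^2N)$ in our normalization [9, 10], and branch and bound takes polynomial time [11]. Data sampled from smooth functions turn out to behave differently.

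We assume $C^3$ data, bounded phase sets, and a positive multiplier that is regular in the sense of Definition 1. The solution of (P) then has finitely many switches, each of which can be moved to adjust the constraints. The *strength* $\mu$ measures how redundant these adjustments are. For example, $\mu=s/m$ if the solution runs through vertices, has $s\ge m$ switches, and any $m$ of the jumps of $h$ are linearly independent. For $\mu<\infty$, Theorem 12 gives the following orders for most $(\gamma,\beta)$.

| Quantity | Exact order | Additional assumption |
|---|---|---|
| Duality gap, and error in the optimal value | $N^{-2\mu/(\mu+1)}$ | none |
| Mean error of the discrete solutions | $N^{-\mu/(\mu+1)}$ | $\mu>1$ |
| Logarithm of the size of the smallest branch-and-bound proof | $N^{1/(\mu+1)}$ | finite phase sets of bounded cardinality |

"Most" means outside a set that depends on $N$ and whose measure can be made arbitrarily small by adjusting the constants. Thus for $\mu>1$ the values converge faster than first order, while the solutions converge more slowly.

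The reason is arithmetic. On the grid a switch moves by a whole number of cells. Moving the switches by up to $L$ cells costs $(L/N)^2$, and the best such move typically leaves an error $L^{1-\mu}/N$ in the constraints. The two balance at $L=N^{1/(\mu+1)}$.

Our main tool is the nondivergence theorem of Kleinbock and Margulis [12]. That Diophantine exponents are governed by ratios of dimensions is due to Aka, Breuillard, Rosenzweig and de Saxcé [13]. For $m=1$ and $\mu=s$, our exponent matches the one for the integer hull of a large ball in $\mathbb R^s$ [14]. The counting arguments for branch and bound are modelled on [11, 15]. We know of no earlier result giving the orders above.

Section 2 defines regularity and strength and states the results we quote. Section 3 contains the main theorem, a class of problems for which regularity holds almost everywhere, and an example.

## 2. PRELIMINARIES

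Vector inequalities are componentwise, $\mathbf 1=(1,\dots,1)$, and $|\cdot|$ denotes the Euclidean norm or Lebesgue measure. Throughout, $f,h,g_k$ are of class $C^3$, and the sets $U(t)$ are nonempty and lie in a fixed ball. Put

$$\phi=(f,h),\qquad \mathcal L(t,x,u)=f(t,x)+\langle u,h(t,x)\rangle,\qquad W(t,u)=\max_{x\in U(t)}\mathcal L(t,x,u).$$

The values of (P) and $(P_N)$ are $V$ and $V_N$. A *box* is a product $X=\prod_jX_j$ of nonempty sets $X_j\subset U(t_j)$. Its dual bound is

$$D(X)=\inf_{v\ge0}\Big\{\frac1N\sum_je^{-\gamma t_j}\sup_{x\in X_j}\mathcal L(t_j,x,v)-\langle v,\beta\rangle\Big\}.$$

We write $D_N$ for the dual bound of $\prod_jU(t_j)$, so the duality gap is $D_N-V_N\ge0$.

A *mixed point* of $X$ assigns to each $j$ a finitely supported probability on $X_j$. We extend $F_N$ and $H_N$ to mixed points by averaging. Weak duality gives $D(X)\ge F_N$ at every mixed point of $X$ with $H_N\ge\beta$.

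Let $Z_N$ be the least number of boxes with $D(X)\le V_N$ that cover $\prod_jU(t_j)$. The leaves of a completed branch-and-bound tree form such a cover, if the tree splits the range of one $x_j$ at a time and prunes by the dual bound or a weaker one.

A maximizer of $\mathcal L(t,\cdot,u)$ on $U(t)$ is *nondegenerate* if three conditions hold: the active gradients $\nabla_xg_k$ are linearly independent; the multipliers $v_k$ of the active inequalities are positive; and the Hessian of $\Lambda=\mathcal L+\sum v_kg_k$ is negative definite on the *tangent space*, the orthogonal complement of the active gradients. Such a point continues to nearby $(t,u)$ as a $C^2$ branch of locally unique maximizers with the same active set [16].

Consider the following conditions on a vector $\bar u>0$.

**(R1)** For every $t\in[0,1]$, all maximizers of $\mathcal L(t,\cdot,\bar u)$ on $U(t)$ are nondegenerate.

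**(R2)** The maximizer is unique except at finitely many times $0<\bar\tau_1<\dots<\bar\tau_s<1$. At each of these there are exactly two, and the values of $\mathcal L$ along their branches have different $t$-derivatives.

By compactness and the implicit function theorem, this structure persists for $u$ near $\bar u$. There are $C^2$ switching times $\tau_i(u)$, with $\tau_0=0$ and $\tau_{s+1}=1$. There are $C^2$ branches $\xi_i(t,u)$, $0\le i\le s$, defined for $t$ in a small fixed neighbourhood of $[\bar\tau_i,\bar\tau_{i+1}]$. The function $\hat x(t)=\xi_i(t,u)$, $t\in[\tau_i,\tau_{i+1})$, maximizes $\mathcal L$ pointwise. It is the unique solution of (P) for

$$\beta=\beta(\gamma,u):=\int_0^1e^{-\gamma t}h(t,\hat x(t))\,dt .$$

We usually omit the argument $u$. Define the *jumps* and the crossing speeds by

$$a_i=h(\tau_i,\xi_{i-1}(\tau_i))-h(\tau_i,\xi_i(\tau_i)),\qquad \kappa_i=\frac d{dt}\big[\mathcal L(t,\xi_i(t),u)-\mathcal L(t,\xi_{i-1}(t),u)\big]_{t=\tau_i}>0 .$$

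Differentiating the equality of the two values at $\tau_i$ gives

$$\nabla\tau_i(u)=a_i/\kappa_i.\tag1$$

Let $T_i(t)$ be the tangent space at $\xi_i(t)$. Let $S\subset\mathbb R^m$ be the span of all $D_xh(t,\xi_i(t))\,T_i(t)$ with $t\in[\tau_i,\tau_{i+1}]$ and $0\le i\le s$. For $I\subset\{1,\dots,s\}$ put

$$r(I)=m-\dim\big(S+\operatorname{span}\{a_i:i\notin I\}\big).$$

This is the number of directions in which the constraints cannot be adjusted when the switches in $I$ are frozen.

**Definition 1.** *A vector $\bar u>0$ is a regular multiplier if (R1) and (R2) hold, $r(\emptyset)=0$, and all the numbers $r(I)$ are constant for $u$ near $\bar u$. Its strength is*

$$\mu=\min\{|I|/r(I):\ r(I)>0\},$$

*with $\mu=\infty$ if $S=\mathbb R^m$.*

This is the usual strength of the matroid of the jumps modulo $S$. Since $r(I)\le|I|$, we have $\mu\ge1$, with equality exactly when $r(\{i\})=1$ for some $i$. In the setting of [1], where $f,h,g_k$ are convex in $x$ and all phase constraints are inequalities, the Hessian of $\Lambda$ is positive semidefinite. There (R1) forces $T_i=\{0\}$, and so $S=\{0\}$.

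A function $\psi\ge0$ is *$(C_0,\alpha)$-good* on an interval if, for every subinterval $J$ and every $\eta>0$,

$$|\{\gamma\in J:\psi(\gamma)<\eta\sup\nolimits_J\psi\}|\le C_0\eta^\alpha|J|.$$

**Theorem 2 ([12, Theorem 5.2]).** *Let $\Gamma$ be a bounded interval, $\tilde\Gamma$ the concentric interval $3^s$ times as long, $\mathcal B:\tilde\Gamma\to GL_s(\mathbb R)$ continuous, and $\rho>0$. Suppose that for every nonzero $\omega=k_1\wedge\dots\wedge k_p$ with $k_l\in\mathbb Z^s$ and $1\le p\le s$, the function $|\mathcal B(\gamma)\omega|$ is $(C_0,\alpha)$-good on $\tilde\Gamma$ and has supremum at least $\rho$ on $\Gamma$. Then for all $\eta>0$,*

$$|\{\gamma\in\Gamma:\ |\mathcal B(\gamma)k|<\eta\text{ for some }k\in\mathbb Z^s\setminus\{0\}\}|\le C(s,C_0,\alpha,\rho)\,\eta^\alpha|\Gamma|.$$

**Theorem 3 (Turán–Nazarov inequality [17]).** *Let $\psi(\gamma)=\sum_{l=1}^kc_le^{\lambda_l\gamma}$ with real $\lambda_l$, and let $Y$ be a subset of positive measure of an interval $J$. Then, with an absolute constant $C$,*

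$$\sup_J|\psi|\le e^{|J|\max|\lambda_l|}\,(C|J|/|Y|)^{k-1}\sup_Y|\psi|.$$

**Theorem 4 (Transference [18]).** *If a lattice in $\mathbb R^s$ has no nonzero vector shorter than $\eta$, then every point of $\mathbb R^s$ lies within $s/(2\eta)$ of the dual lattice.*

## 3. THE ORDER OF THE DUALITY GAP

Fix a regular multiplier $\bar u$, a sufficiently small closed ball $B$ centred at $\bar u$, and a compact interval $\Gamma$ of positive length. We always take $(\gamma,u)\in\Gamma\times B$, $\beta=\beta(\gamma,u)$ and $N$ large. Constants $c,C>0$ and those in $O(\cdot)$ depend only on the data, $B$ and $\Gamma$.

Let $A$ be the matrix with columns $a_1,\dots,a_s$, let $E=\operatorname{diag}(e^{-\gamma\tau_i})$, and let $\pi$ be the orthogonal projection onto $S^\perp$. For $\sigma\in\mathbb R^s$ near $\tau=(\tau_1,\dots,\tau_s)$ and small $w\in\mathbb R^m$, put $\sigma_0=0$, $\sigma_{s+1}=1$ and

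$$\Phi(\sigma,w)=(\Phi_0,\Phi_1)=\sum_{i=0}^s\int_{\sigma_i}^{\sigma_{i+1}}e^{-\gamma t}\phi(t,\xi_i(t,u+w))\,dt\in\mathbb R\times\mathbb R^m .$$

**Lemma 5.** *There is a symmetric positive semidefinite matrix $M$ with range $S$, of class $C^1$ in $(\gamma,u)$, such that*

$$\Phi_1(\sigma,w)=\beta+AE(\sigma-\tau)+Mw+O(|\sigma-\tau|^2+|w|^2),\tag2$$

$$\Phi_0(\sigma,w)=V-\langle u,\Phi_1(\sigma,w)-\beta\rangle+O(|\sigma-\tau|^2+|w|^2),\tag3$$

$$\partial_u\beta(\gamma,u)=M+\sum_ie^{-\gamma\tau_i}\kappa_i^{-1}a_ia_i^{\top}.\tag4$$

*Proof.* The function $\Phi$ is $C^2$, and $\partial_\sigma\Phi_1(\tau,0)=AE$. Let the columns of $Y$ form a basis of $T_i(t)$. Differentiating the Karush–Kuhn–Tucker system gives

$$\partial_u\big[h(t,\xi_i(t,u))\big]=D_xh\,Y(-Y^\top\nabla_x^2\Lambda\,Y)^{-1}Y^\top D_xh^\top,$$

which is read as zero if $T_i(t)=\{0\}$. This matrix is positive semidefinite with range $D_xh\,T_i(t)$, and it is continuous in $t$. Hence $M=\partial_w\Phi_1(\tau,0)$ has range $S$, and (2) follows. Formula (3) holds because $\Phi_0+\langle u,\Phi_1\rangle$ is maximal at $(\tau,0)$. Formula (4) follows from (1). □

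Since $r(\emptyset)=0$, the matrix (4) is positive definite. So $u\mapsto\beta(\gamma,u)$ is a diffeomorphism on $B$, with Jacobian bounded above and below, and statements about most $u$ are statements about most right-hand sides. Since the ranks are constant, $\pi$ is $C^1$ in $u$, and the maps $\pi AE:\mathbb R^s\to S^\perp$ and $M:S\to S$ have uniformly bounded right inverses.

We record three facts about the grid. For $q\in\mathbb Z^s$ with $q/N$ near $\tau$, let $x[q,w]$ be the point equal to $\xi_i(t_j,u+w)$ for $q_i<j\le q_{i+1}$, where $q_0=0$ and $q_{s+1}=N$. The midpoint rule gives

$$(F_N,H_N)(x[q,w])=\Phi(q/N,w)+O(N^{-2}).\tag5$$

The point $(\hat x(t_j))_j$ is $x[\hat q,0]$, where $|\hat q_i-N\tau_i|\le\frac12$.

Next, define the *deficit* $d(t,x)=W(t,u)-\mathcal L(t,x,u)\ge0$. The function $W(\cdot,u)$ is Lipschitz and piecewise $C^2$, so the midpoint rule integrates $e^{-\gamma t}W$ with error $O(N^{-2})$. Hence for every $x\in\prod_jU(t_j)$,

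$$V-F_N(x)=\frac1N\sum_je^{-\gamma t_j}d(t_j,x_j)+\langle u,H_N(x)-\beta\rangle+O(N^{-2}).\tag6$$

Finally, replacing $\xi_i(t_j)$ by $\xi_{i-1}(t_j)$ at one node near $\tau_i$ changes $(F_N,H_N)$ by

$$N^{-1}\big(\partial_{\sigma_i}\Phi(\tau,0)+O(|t_j-\tau_i|)\big).\tag7$$

**Lemma 6.** *To each $t\in[0,1]$ and $x\in U(t)$ one can assign a label $i$, with $t$ in the domain of $\xi_i$, such that*

$$\operatorname{dist}(t,[\tau_i,\tau_{i+1}])+|x-\xi_i(t)|^2+\big|\pi\big(h(t,x)-h(t,\xi_i(t))\big)\big|\le C\,d(t,x).\tag8$$

*Moreover, if $\xi_i(t)\ne\hat x(t)$, then $|x-\hat x(t)|\ge c$.*

*Proof.* Fix a small $\rho>0$ such that adjacent branches are at least $2\rho$ apart wherever both are defined. By compactness, for $B$ small there is $d_0>0$ such that $d(t,x)<d_0$ implies $|x-\xi_i(t)|\le\rho$ for some $i$. In that case we take this $i$. If $d(t,x)\ge d_0$, we take the label of $\hat x(t)$, and (8) holds by boundedness. The last assertion is clear in both cases.

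Suppose $d(t,x)<d_0$. Put $\xi=\xi_i(t)$, $y=x-\xi$ and $\delta=\operatorname{dist}(t,[\tau_i,\tau_{i+1}])$. By transversality,

$$W(t,u)-\mathcal L(t,\xi,u)\ge c\delta .$$

Let $\mathcal G=\sum|g_k(t,x)|$, summed over the constraints active at $\xi$. Linear independence of their gradients gives $\operatorname{dist}(y,T_i(t))\le C(\mathcal G+|y|^2)$. By nondegeneracy,

$$
\begin{aligned}
\mathcal L(t,\xi,u)-\mathcal L(t,x,u)&=\sum v_kg_k(t,x)-\tfrac12\nabla_x^2\Lambda[y,y]+O(|y|^3)\\
&\ge c\,\mathcal G+c|y|^2-C|y|(\mathcal G+|y|^2).
\end{aligned}
$$

For small $\rho$ we obtain $\delta+|y|^2+\operatorname{dist}(y,T_i(t))\le Cd(t,x)$.

The restriction of $\pi D_xh(t,\xi_i(t))$ to $T_i(t)$ vanishes for $t\in[\tau_i,\tau_{i+1}]$, so it is $O(\delta)$ in general. Taylor's formula for $h$ now gives (8). □

The next two lemmas reduce the problem to a question about $\mathbb Z^s$.

**Lemma 7.** *(i) $D_N=V+O(N^{-2})$.*

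*(ii) Let $1\le\lambda\le cN$. Suppose that*

$$\text{for every }z\in\mathbb R^s\text{ there is }q\in\mathbb Z^s\text{ with }\ |q-z|\le\lambda,\quad|\pi AE(q-z)|\le\lambda^2/N.\tag9$$

*Then $(P_N)$ is feasible and $V-V_N\le C\lambda^2/N^2$.*

*Proof.* (i) Taking $v=u$ gives $D_N\le V+CN^{-2}$. Conversely, let $b$ be a large constant and solve

$$AE(\sigma-\tau)+Mw=bN^{-2}\mathbf 1,\qquad|\sigma-\tau|+|w|\le CbN^{-2}.$$

Use the branch $\xi_i(\cdot,u+w)$ on the cells between $\sigma_i$ and $\sigma_{i+1}$. In the cell containing $\sigma_i$, mix the two branches in the proportion in which $\sigma_i$ divides the cell. This mixed point has values $\Phi(\sigma,w)+O(N^{-2})$. By (2) and (3), it is feasible and has $F_N\ge V-CN^{-2}$. Weak duality completes the proof.

(ii) Put $\varepsilon=\lambda/N$. Let $b\ge1$ be a constant to be fixed, and assume that $b\varepsilon$ is small. Choose $y_0$ with $\pi AEy_0=b\varepsilon^2\pi\mathbf 1$ and $|y_0|\le Cb\varepsilon^2$. Apply (9) to $z=N(\tau+y_0)$, and put $\sigma=q/N$. Then

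$$|\sigma-\tau|\le2\varepsilon,\qquad|\pi AE(\sigma-\tau)-b\varepsilon^2\pi\mathbf 1|\le\varepsilon^2 .$$

Choose $w\in S$ with $Mw=(\mathrm{Id}-\pi)\big(b\varepsilon^2\mathbf 1-AE(\sigma-\tau)\big)$, so that $|w|\le C\varepsilon$. By (2) and (5),

$$H_N(x[q,w])=\beta+b\varepsilon^2\mathbf 1+O(\varepsilon^2),$$

with a constant independent of $b$. Fix $b$ larger than this constant. Then $x[q,w]$ is feasible, and (3) and (5) give $V-F_N(x[q,w])\le C\varepsilon^2$. □

Rounding to the nearest integer vector gives (9) with $\lambda=C\sqrt N$. So $(P_N)$ is always feasible for large $N$, and we recover the classical bound $O(1/N)$.

Write $e(x)=N^{-1}\sum_j|x_j-\hat x(t_j)|$ for the mean error of a grid point $x$.

**Lemma 8.** *Let $\lambda\ge1$, and let $x$ be feasible for $(P_N)$ with $V-F_N(x)\le\lambda^2/N^2$. Then $e(x)\le C\lambda/N$, and there is $q\in\mathbb Z^s$ with*

$$|q-N\tau|\le C(1+Ne(x)),\qquad|\pi AE(q-N\tau)|\le C\lambda^2/N .$$

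*Proof.* Put $d_j=d(t_j,x_j)$. Since $u>0$ and $H_N(x)\ge\beta$, identity (6) gives

$$\sum_jd_j\le C\lambda^2/N,\qquad|H_N(x)-\beta|\le C\lambda^2/N^2.\tag{10}$$

Let $i(j)$ be the label of $(t_j,x_j)$. Call $j$ *displaced* if $\xi_{i(j)}(t_j)\ne\hat x(t_j)$, and let $k$ be the number of displaced nodes.

At a displaced node the two branches are adjacent. By (8), the node lies within $Cd_j$ of the switch between them. The distances from $k$ distinct nodes to the set of switches add up to at least $(ck^2-Ck)/N$. Hence $k\le C\lambda$.

By (8), (10) and the Cauchy–Schwarz inequality, $\sum_j|x_j-\xi_{i(j)}(t_j)|\le C\lambda$. Therefore $e(x)\le C\lambda/N$. The last assertion of Lemma 6 also gives $k\le CNe(x)$.

Put $q_i=\#\{j:i(j)<i\}$. Then $|q-\hat q|\le k$, which proves the first inequality for $q$. For the second, start from

$$H_N(x[\hat q,0])=\beta+AE(\hat q/N-\tau)+O(N^{-2}).$$

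Replace $\hat x(t_j)$ by $\xi_{i(j)}(t_j)$ at the displaced nodes. By (7), this adds $AE(q-\hat q)/N+O(N^{-1}\sum d_j)$ to $H_N$. Then replace each $\xi_{i(j)}(t_j)$ by $x_j$. By (8), this changes $\pi H_N$ by $O(N^{-1}\sum d_j)$. Thus

$$\pi(H_N(x)-\beta)=\pi AE(q-N\tau)/N+O(\lambda^2/N^2),$$

and (10) finishes the proof. □

In the next two lemmas $\mu<\infty$. The first shows that good integer vectors are rare below the critical scale. The second shows that they usually exist at that scale.

**Lemma 9.** *Choose $I$ with $r=r(I)\ge1$ and $|I|=\mu r$. Let $\gamma\in\Gamma$, $\lambda\ge1$ and $\nu>0$. The set of $u\in B$ for which some $q\in\mathbb Z^s$ satisfies*

$$|q-N\tau|\le\lambda,\qquad|\pi AE(q-N\tau)|\le\nu$$

*has measure at most $C\lambda^{|I|-r}(\nu+\lambda/N)^r$.*

*Proof.* We may assume $\nu':=\nu+\lambda/N\le1$. The space $(S+\operatorname{span}\{a_i:i\notin I\})^\perp$ is the kernel of the $C^1$ matrix $M+\sum_{i\notin I}a_ia_i^\top$, which has constant rank. So it has a $C^1$ basis $w_1(u),\dots,w_r(u)$ on $B$, independent of $\gamma$.

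Let $Q(u)$ be the $r\times|I|$ matrix with entries $e^{-\gamma\tau_i}\langle w_l,a_i\rangle$, $i\in I$. Then $|Qy_I|\le C|\pi AEy|$ for all $y\in\mathbb R^s$. By (1), the matrix $Q\,D\tau_I\,(w_1,\dots,w_r)$ has entries

$$\sum_{i\in I}e^{-\gamma\tau_i}\kappa_i^{-1}\langle w_l,a_i\rangle\langle w_{l'},a_i\rangle .$$

It is positive definite because $r(\emptyset)=0$. Hence the $r$-th singular values of $Q$ and $Q\,D\tau_I$ are bounded below.

Cover $B$ by $O(N^m)$ balls of radius $1/N$ with centres in $B$. Consider one of them, with centre $u_0$, and put $Q_0=Q(u_0)$ and $z_0=N\tau_I(u_0)$. On this ball,

$$Q=Q_0+O(1/N),\qquad N\tau_I=z_0+D\tau_I(u_0)N(u-u_0)+O(1/N).$$

The two assumed inequalities therefore imply

$$|q_I-z_0|\le C\lambda,\qquad\big|Q_0(q_I-z_0)-Q_0D\tau_I(u_0)N(u-u_0)\big|\le C\nu' .$$

In particular $|Q_0(q_I-z_0)|\le C$, which leaves at most $C\lambda^{|I|-r}$ possible integer vectors $q_I$. Each of them confines $u$ to a subset of the ball of measure at most $C(\nu')^rN^{-m}$. Summing over $q_I$ and over the balls gives the result. □

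**Lemma 10.** *There is $\alpha>0$ with the following property. Let $u\in B$, $0<\eta\le1$ and $L=N^{1/(\mu+1)}$. Then (9) holds with $\lambda=CL/\eta$ for all $\gamma\in\Gamma$ outside a set of measure at most $C\eta^\alpha$.*

*Proof.* Let $R=A^\top S^\perp\subset\mathbb R^s$, and let $P_R$ be the orthogonal projection onto $R$. Both are independent of $\gamma$ and continuous in $u$. We have $|\pi Ay|\le C|P_Ry|$ for all $y$. Since $A^\top$ is injective on $S^\perp$, every coordinate subspace $\mathbb R^I$ satisfies

$$\dim(R\cap\mathbb R^I)=r(I)\le|I|/\mu.\tag{11}$$

We apply Theorem 2 to

$$\mathcal B(\gamma)=GE^{-1},\qquad G=L^{1-\mu}P_R+L(\mathrm{Id}-P_R).$$

For a $p$-vector $\omega$, the function $|\mathcal B(\gamma)\omega|^2$ is an exponential polynomial in $\gamma$ with at most $4^s$ terms and exponents in $[0,2s]$. By Theorem 3, $|\mathcal B(\gamma)\omega|$ is $(C_0,\alpha)$-good on $\tilde\Gamma$, with constants independent of $\omega$, $u$ and $L$.

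It remains to bound its supremum from below. The space $\bigwedge^p\mathbb R^s$ is the orthogonal sum of the subspaces $\bigwedge^lR\otimes\bigwedge^{p-l}R^\perp$, and $G$ acts on the $l$-th one as multiplication by $L^{p-l\mu}$. Let $\Pi$ be the projection onto the summands with $l\le p/\mu$. Then $|G\omega|\ge|\Pi\omega|$ for every $\omega$.

First consider a coordinate $p$-vector $e_I$. Take a basis $b_1,\dots,b_p$ of $\mathbb R^I$ whose first $l=r(I)$ vectors span $R\cap\mathbb R^I$. The component of $b_1\wedge\dots\wedge b_p$ in the $l$-th summand is

$$b_1\wedge\dots\wedge b_l\wedge(\mathrm{Id}-P_R)b_{l+1}\wedge\dots\wedge(\mathrm{Id}-P_R)b_p\ne0 .$$

By (11), it follows that $\Pi e_I\ne0$.

Now let $\omega\neq0$ be any real decomposable $p$-vector. By Gaussian elimination, it is a product of vectors whose last nonzero coordinates occupy distinct positions. Let $I$ be the set of these positions. Since $\tau_1<\dots<\tau_s$,

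$$\exp\Big(-\gamma\sum_{i\in I}\tau_i\Big)E^{-1}\omega$$

tends to a nonzero multiple of $e_I$ as $\gamma\to+\infty$. So the analytic function $\gamma\mapsto\Pi E^{-1}\omega$ is not identically zero on $\mathbb R$, and hence not on $\Gamma$.

By compactness of $B$ and of the set of unit decomposable $p$-vectors, there is $\rho>0$ with

$$\sup_\Gamma|\mathcal B(\gamma)\omega|\ge\sup_\Gamma|\Pi E^{-1}\omega|\ge\rho|\omega|$$

for all $u\in B$ and $L\ge1$. Nonzero integer $p$-vectors have norm at least $1$, so Theorem 2 applies.

Thus, outside a set of $\gamma$ of measure at most $C\eta^\alpha$, the lattice $GE^{-1}\mathbb Z^s$ has no nonzero vector shorter than $\eta$. Its dual is $G^{-1}E\mathbb Z^s$. By Theorem 4, every $z$ admits $q\in\mathbb Z^s$ with $|G^{-1}E(q-z)|\le C/\eta$. Hence

$$|q-z|\le CL/\eta,\qquad|\pi AE(q-z)|\le CL^{1-\mu}/\eta=CL^2/(\eta N).$$

This gives (9). □

**Lemma 11.** *Let $C\le\lambda\le cN$.*

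*(i) If $S=\{0\}$ and $V-V_N\ge\lambda^2/N^2$, then $Z_N\ge e^{c\lambda}$.*

*(ii) If the sets $U(t)$ are finite with bounded cardinality, then $S=\{0\}$. If in addition $V-V_N\le\lambda^2/N^2$, then $Z_N\le Ne^{C\lambda}$, and this bound is achieved by a branch-and-bound tree.*

*Proof.* (i) Let $p=\lfloor c_0\lambda\rfloor$, with $c_0$ a small constant. The $i$-th *window* consists of the $2p$ nodes with $\hat q_i-p<j\le\hat q_i+p$. Consider the $2^{2ps}$ points that equal $\hat x$ outside the windows and equal $\xi_{i-1}$ or $\xi_i$ at each node of the $i$-th window.

Let $X$ be a box containing one of these points. Call a window node *free* if $X_j$ contains both values. Suppose that at most $p/2$ window nodes are not free.

Mix the two values at the free nodes, and keep the given point elsewhere. The total weight $\theta_i$ of $\xi_{i-1}$ in the $i$-th window can then be any number in $[p/2,3p/2]$. So $\sigma_i=(\hat q_i-p+\theta_i)/N$ can be any number within $(p-1)/(2N)$ of $\tau_i$. By (5) and (7), the mixed point has values $\Phi(\sigma,0)+O(p^2/N^2)$.

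Since $S=\{0\}$, the map $AE$ is onto. As $p/N$ is small, we can choose $\sigma$ in the allowed range with $AE(\sigma-\tau)=b(p/N)^2\mathbf 1$, where $b$ is a large constant. By (2) and (3), the mixed point is feasible and has

$$F_N\ge V-Cp^2/N^2>V_N ,$$

provided $c_0$ is small. Hence $D(X)>V_N$.

So a box with $D(X)\le V_N$ contains at most the fraction $2^{-p/2}$ of our points. This gives $Z_N\ge2^{p/2}$.

(ii) At an isolated point of $U(t)$, linear independence of the active gradients forces exactly $n$ equality constraints. So $T_i=\{0\}$ and $S=\{0\}$. By the inverse function theorem, the points $\xi_i(t)$ are uniformly isolated in $U(t)$. Then (8) gives

$$d(t,x)\ge c\,\delta(t)\quad\text{for all }x\in U(t)\setminus\{\hat x(t)\},\qquad\text{where }\delta(t)=\min_{1\le i\le s}|t-\tau_i| .$$

Branch on $x_1,x_2,\dots$ in this order. Take $v=u$ in the dual bound. As in (6), a box has $D(X)\le V_N$ as soon as the deficits of its fixed variables add up to more than $C_1\lambda^2/N$, for a suitable constant $C_1$. A box consisting of one point always has $D(X)\le V_N$.

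Every unpruned partial assignment extends, by $\hat x$, to a point with $\sum_jd(t_j,x_j)\le C_1\lambda^2/N$. The number of such points is at most

$$e^{C_1\lambda}\prod_j\sum_{x\in U(t_j)}e^{-Nd(t_j,x)/\lambda}\le e^{C_1\lambda}\exp\Big(C\sum_je^{-cN\delta(t_j)/\lambda}\Big)\le e^{C\lambda}.$$

The tree has $N$ levels and bounded degree, so it has at most $Ne^{C\lambda}$ leaves. □

**Theorem 12.** *Let the data be $C^3$, with nonempty uniformly bounded phase sets, and let $\bar u$ be a regular multiplier of strength $\mu$. Let $B$ be a sufficiently small closed ball centred at $\bar u$, and $\Gamma$ a compact interval of positive length. For $(\gamma,u)\in\Gamma\times B$, consider (P) and $(P_N)$ with $\beta=\beta(\gamma,u)$.*

*If $\mu=\infty$, then $D_N-V_N$ and $V-V_N$ are $O(N^{-2})$, uniformly in $(\gamma,u)$.*

*If $\mu<\infty$, then for every $\varepsilon>0$ there is $K$ such that, for each large $N$, the following hold outside a subset of $\Gamma\times B$ of measure at most $\varepsilon$.*

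1. *Both $D_N-V_N$ and $V-V_N$ lie between $K^{-1}N^{-2\mu/(\mu+1)}$ and $KN^{-2\mu/(\mu+1)}$.*
2. *Every solution $x$ of $(P_N)$ satisfies $e(x)\le KN^{-\mu/(\mu+1)}$. If $\mu>1$, it also satisfies $e(x)\ge K^{-1}N^{-\mu/(\mu+1)}$.*
3. *If $S=\{0\}$, then $\ln Z_N\ge K^{-1}N^{1/(\mu+1)}$. If the sets $U(t)$ are finite with bounded cardinality, then also $\ln Z_N\le KN^{1/(\mu+1)}$.*

*Moreover, if $\mu<\infty$, then for almost every $(\gamma,u)\in\Gamma\times B$,*

$$\limsup_{N\to\infty}\frac{\ln(D_N-V_N)}{\ln N}=-\frac{2\mu}{\mu+1}.\tag{12}$$

*Proof.* By Lemma 7(i), the quantities $D_N-V_N\ge0$ and $V-V_N$ differ by $O(N^{-2})$. If $\mu=\infty$, then $\pi=0$ and (9) holds with a constant $\lambda$. This proves the first assertion.

Let $\mu<\infty$ and $L=N^{1/(\mu+1)}$. Since $L\to\infty$, it is enough to prove statement 1 for $V-V_N$.

*Upper bounds.* By Lemmas 10 and 7(ii) and Fubini's theorem, there is $K_1\ge1$ such that

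$$V-V_N\le K_1^2L^2/N^2\tag{13}$$

outside a set of measure $\varepsilon/3$. This is the upper bound in statement 1. Lemmas 8 and 11(ii) then give the upper bounds in statements 2 and 3.

*Lower bounds.* Take $I$ and $r$ as in Lemma 9, so that $L^{|I|+r}=N^r$. Fix $0<\eta\le1$, and let $N$ be so large that $\eta L\ge1$.

If $V-V_N\le\eta^2L^2/N^2$, then Lemma 8 gives $q\in\mathbb Z^s$ with

$$|q-N\tau|\le C\eta L,\qquad|\pi AE(q-N\tau)|\le C\eta^2L^2/N .$$

By Lemma 9, for each $\gamma$ this happens on a set of $u$ of measure at most

$$C(\eta L)^{|I|+r}N^{-r}=C\eta^{|I|+r}.\tag{14}$$

Choosing $\eta$ small proves the lower bound in statement 1. Lemma 11(i) then gives the lower bound in statement 3.

Next suppose that (13) holds and that some solution has $e(x)\le\eta L/N$. Lemma 8 gives $q$ with

$$|q-N\tau|\le C\eta L,\qquad|\pi AE(q-N\tau)|\le CK_1^2L^2/N .$$

By Lemma 9, this happens on a set of measure at most $CK_1^{2r}\eta^{|I|-r}$. If $\mu>1$, then $|I|>r$, and this measure is below $\varepsilon/3$ for small $\eta$. Statement 2 follows.

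*Proof of (12).* Apply Lemma 10 with $N=2^k$ and $\eta=k^{-2/\alpha}$. If (9) holds for $N$ and $\lambda$, then it holds with $2\lambda$ for all grid sizes between $N$ and $2N$. By the Borel–Cantelli lemma, almost every $(\gamma,u)$ therefore satisfies

$$V-V_N\le(\ln N)^C\,L^2/N^2\quad\text{for all large }N.$$

On the other hand, (14) and Fatou's lemma show that $\limsup_N(N/L)^2(V-V_N)>0$ almost everywhere. Together these give (12). □

The lower bounds in statements 1 and 3 hold for every fixed $\gamma$, since (14) does. The upper bound is constructive. Once (P) is solved, a feasible grid point of the right order is obtained from one closest vector problem in dimension $s$.

We now show that regularity is the normal case for two natural classes. The second lies within the setting of [1].

**Proposition 13.** *Let $U(t)\equiv U$ be either*

- *a finite set given by $n$ equations with nonsingular Jacobian on $U$, or*
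- *a simple polytope given by its facets, with $f$ strictly convex and $h$ convex in $x$.*

*For distinct points, respectively vertices, $v,v'$ put $\Delta_{vv'}(t)=\phi(t,v)-\phi(t,v')$. Suppose that each curve $\Delta_{vv'}$ is analytic on $[0,1]$, avoids the origin and spans $\mathbb R^{1+m}$. Suppose also that $\Delta_{vv'}\wedge\Delta_{vv''}\not\equiv0$ for distinct $v,v',v''$. Then for every $\gamma$, the right-hand sides $\beta(\gamma,u)$ with $u>0$ not regular form a null set.*

*Proof.* Condition (R1) is immediate in the finite case. In the polytope case $\mathcal L$ is strictly convex. Hence its maximizers are vertices, and its derivative is negative along every edge leaving a maximizer, which gives (R1).

The functions $\langle(1,u),\Delta_{vv'}(t)\rangle$ have finitely many zeros. So $\hat x$ is unique almost everywhere, and $\beta(\gamma,u)$ is defined for all $u>0$.

Condition (R2) can fail only if $(1,u)$ is orthogonal to some $\Delta_{vv'}(0)$ or $\Delta_{vv'}(1)$, or, for some $t$, to both vectors of a pair

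$$\big(\Delta_{vv'}(t),\dot\Delta_{vv'}(t)\big)\qquad\text{or}\qquad\big(\Delta_{vv'}(t),\Delta_{vv''}(t)\big).$$

Each pair is linearly independent for all but finitely many $t$, and its first vector never vanishes. So these $u$ form a globally subanalytic set of dimension less than $m$.

By cell decomposition [19], the positive orthant splits into finitely many $C^1$ cells with the following properties. On each cell the sequence of maximizers and the numbers $r(I)$ are constant, and the switching times are $C^1$. Condition (R2) holds on the open cells.

The map $\beta(\gamma,\cdot)$ is $C^1$ on each cell, so cells of lower dimension have null image. On an open cell, either every $u$ is regular or $r(\emptyset)>0$. In the latter case the matrix (4), whose derivation used only (R1) and (R2), is singular. The image is then null by Sard's theorem. □

**Example 14.** Let $1\le m\le s$, $0<\bar\tau_1<\dots<\bar\tau_s<1$ and $p(t)=\prod_i(t-\bar\tau_i)$. Take $U=[0,1]$ and

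$$h_l(t,x)=t^{l-1}x\quad(1\le l\le m),\qquad f(t,x)=x^2-x+p(t)x-\sum_lh_l(t,x).$$

All data are convex in $x$. At $\bar u=\mathbf 1$ we have $\mathcal L=x^2-x+p(t)x$. The maximizer is $1$ where $p>0$ and $0$ where $p<0$. Conditions (R1) and (R2) hold because $|p|<1$ and the zeros of $p$ are simple.

The jumps are $\pm(1,\tau_i,\dots,\tau_i^{m-1})$, and any $m$ of them are linearly independent. So $\bar u$ is regular, $\mu=s/m$, and the gap has typical order

$$N^{-2s/(s+m)}.$$

Every rational exponent in $[1,2)$ arises in this way.

The same holds for $U=\{0,1\}$, given by $x^2-x=0$. With $m=1$ and $s=2$ we obtain a knapsack problem with smooth coefficients. Its gap has typical order $N^{-4/3}$, its solutions converge with order $N^{-2/3}$, and branch and bound needs $\exp(\Theta(N^{1/3}))$ leaves.

Exceptional discount rates cannot be avoided. In this knapsack problem with $\gamma=0$, the number $NH_N(x)$ is an integer. Hence (6) gives

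$$V-V_N\ge u\,(\lceil N\beta\rceil-N\beta)/N-CN^{-2},$$

which has order $1/N$ for most $\beta$.

## 4. CONCLUSION

For regular isoperimetric problems, nonconvexity causes no duality gap in continuous time. On a uniform grid its typical cost is governed by a single number, the strength of the jumps at the switches. When this number is finite, it fixes the order of the duality gap and, under the assumptions of Theorem 12, the accuracy of the discrete solutions and the size of a proof of optimality.

Our regularity condition excludes singular arcs and times at which the active set changes without a jump. The exact order in those cases remains open, as does the corresponding question for problems with differential constraints. It would also be of interest to know whether $N^{2\mu/(\mu+1)}(D_N-V_N)$ has a limit distribution.
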